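\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\MMP}{\textsc{Max-Min-$k$-Partition}}
\newcommand{\QSAT}{\textsc{$\forall\exists$3SAT}}

\title{A Short Proof that Max-Min $k$-Partitioning is $\Sigma_2^P$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In max-min $k$-partitioning, a weighted graph must be split into $k$ subsets
that stay non-empty and keep a large internal weight when any $m$ nodes fail.
Ismaili proved this problem $\Sigma_2^P$-complete for $k=2$ with weights of
both signs and, by a different reduction, for $k=3$ with non-negative weights.
We obtain both results, with the same weight values, from one short reduction
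from \QSAT. It works for every fixed $k\ge 2$, and also covers $k=2$ with
non-negative weights.
\end{abstract}

\section{Preliminaries}

We use the model of \cite{Ismaili}. An instance
$\langle N,L,w,k,m,\theta\rangle$ consists of:
\begin{itemize}
\item an undirected graph $(N,L)$ on $n$ nodes, with an integer weight
$w(u,v)$ on each link, and weight zero on unlinked pairs;
\item a number $k$ of node-subsets, with $2\le k<n$;
\item an attack budget $m\in\mathbb N$;
\item a threshold $\theta\in\mathbb Z$.
\end{itemize}
A \emph{$k$-partition} $\pi=\{S_1,\dots,S_k\}$ is a family of $k$ disjoint
subsets of $N$. (Our proof is valid whether or not they are required to cover
$N$.) An \emph{attack} is a set $M\subseteq N$ with $|M|\le m$. The value that
it leaves is
\[
W(\pi_{-M})=\sum_{i=1}^{k}\ \sum_{\{u,v\}\subseteq S_i\setminus M}w(u,v)
\]
if every $S_i\setminus M$ is non-empty, and $W(\pi_{-M})=-\infty$ otherwise.
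The attack \emph{defeats} $\pi$ if $W(\pi_{-M})<\theta$.

\begin{definition}
We consider two decision problems.
\begin{enumerate}
\item \MMP: does the given instance have a $k$-partition that no attack defeats?
\item \QSAT: given a 3CNF formula $F$ on disjoint sets of variables $X$ and
$Y$, does every assignment $\tau:X\to\{0,1\}$ extend to a satisfying assignment
of $F$?
\end{enumerate}
\end{definition}

The only outside result that we use is the $\Pi_2^P$-completeness of \QSAT\
under polynomial-time many-one reductions \cite{Stockmeyer,Wrathall}. We write
$\alpha\ge1$ for the number of clauses of $F$. Each clause has exactly three
literal occurrences, repetitions being allowed.

\section{Complexity of \MMP}

We prove that, for every fixed $k\ge2$, the problem is $\Sigma_2^P$-complete
under either restriction below:
\begin{enumerate}
\item[(a)] $w\in\{-n^2,1,2\}$;
\item[(b)] $w\in\{0,\Lambda,\Lambda+1\}$, for any integer $\Lambda\ge n^2$
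computable in time polynomial in $n$.
\end{enumerate}
Theorem~2.1 of \cite{Ismaili} is (a) with $k=2$, and Theorem~2.2 is (b) with
$k=3$.

We begin with the textbook encoding of satisfiability by independent sets
\cite{Karp,GJ}. For an assignment $\tau$ of $X$, the \emph{row} $R_\tau$ is a
set of $|X|+3\alpha$ nodes labelled by literals. It has a \emph{variable node}
for each $x\in X$, labelled by whichever of $x,\neg x$ is true under $\tau$. It
also has a \emph{clause node} for each literal occurrence in $F$, labelled by
that literal. Two nodes \emph{conflict} if their labels are complementary or if
they come from the same clause.

\begin{observation}\label{obs:row}
Row $R_\tau$ has a conflict-free subset of size $t=|X|+\alpha$ if and only if
$\tau$ extends to a satisfying assignment of $F$.
\end{observation}

\begin{proof}
Given a satisfying extension, take all variable nodes and one true occurrence
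from each clause. Conversely, a conflict-free set has at most one node per
clause. If its size is $t$, it therefore contains all variable nodes and one
node of each clause. No two of its labels are complementary, so some assignment
makes them all true. This assignment extends $\tau$ and satisfies $F$.
\end{proof}

Our reduction stacks $k$ rows, and pads them so that each has exactly $m+1$
nodes. A node-subset needs $m+1$ nodes to avoid being emptied, so the defender
has no freedom in choosing sizes. Light links inside the columns then force
every node-subset to be a row, and Observation~\ref{obs:row} applies to it.

\begin{theorem}\label{th:main}
Fix $k\ge2$. Let $a=a(n)$ and $b=b(n)$ be integers, computable in time
polynomial in $n$, such that $b\ge1$ and $b-a\ge n^2/4$. Then \MMP\ is
$\Sigma_2^P$-complete, even for $w\in\{a,b,b+1\}$.
\end{theorem}

Statement (a) is the case $(a,b)=(-n^2,1)$, and statement (b) is the case
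$(a,b)=(0,\Lambda)$.\footnote{Inside the proof of Theorem~2.1 of
\cite{Ismaili}, the letter $n$ denotes half the number of nodes. The bound
$n^2/4$ covers this reading of the weight $-n^2$ as well.}

\begin{figure}[t]
\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{c|ccc|ccc|ccc}
 & \multicolumn{3}{c|}{X} & \multicolumn{3}{c|}{\text{first clause}}
 & \multicolumn{3}{c}{\text{second clause}}\\ \hline
S_1 & \boxed{\neg x_1} & \boxed{x_2} & \boxed{x_3}
    & x_1 & \boxed{y_1} & y_2 & \neg x_2 & \neg y_1 & \boxed{y_2}\\
S_2 & \boxed{x_1} & \boxed{\neg x_2} & \boxed{\neg x_3}
    & \boxed{x_1} & y_1 & y_2 & \neg x_2 & \boxed{\neg y_1} & y_2
\end{array}
\]
\caption{The nodes for $k=2$ and
$F=(x_1\vee y_1\vee y_2)\wedge(\neg x_2\vee\neg y_1\vee y_2)$, where $x_3$ is
padding. Removing the $m=8$ unboxed nodes leaves $t=5$ conflict-free nodes in
each row, and defeats this partition.}
\label{fig:rows}
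\end{figure}

\begin{proof}
The problem has the form $\exists\pi\,\forall M: W(\pi_{-M})\ge\theta$, with a
polynomial-time test, so it belongs to $\Sigma_2^P$. For hardness we reduce
\QSAT\ to the complement problem, which asks whether every $k$-partition can be
defeated.

\smallskip\noindent\emph{Padding.}
Repeat clauses until $\alpha\ge|X|$. Then add unused variables to $X$ until
$|X|=(2k-3)\alpha+1$. Neither step changes the answer. Let
\[
m=2k\alpha,\qquad t=|X|+\alpha,\qquad P=k\binom t2 .
\]
A row now has $|X|+3\alpha=m+1=t+2\alpha$ nodes, and $t\ge 2$.

\smallskip\noindent\emph{Construction.}
The nodes form $m+1$ \emph{columns} of $k$ nodes each (Figure~\ref{fig:rows}).
Each $x\in X$ has a column of variable nodes, one labelled $x$ and the others
labelled $\neg x$. Each literal occurrence has a column of $k$ copies of its
clause node. All pairs of nodes are linked, with weights
\[
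w(u,v)=
\begin{cases}
a   & \text{if $u,v$ are in the same column,}\\
b+1 & \text{if they are in different columns and conflict,}\\
b   & \text{otherwise.}
\end{cases}
\]
We set $\theta=bP+1$, so an attack succeeds when it leaves value at most $bP$.
The instance is built in polynomial time.

Note that $n=k(m+1)=kt+m$. In particular, $P<n^2/(2k)\le b-a$. Note also that a
set with exactly one node from each column is a copy of some row $R_\tau$, and
that every $R_\tau$ arises in this way.

\smallskip\noindent(yes$\Rightarrow$yes)
Suppose that every $\tau$ extends to a satisfying assignment, and let $\pi$ be
any $k$-partition. If some $S_i$ has at most $m$ nodes, the attack $M=S_i$
defeats $\pi$. Otherwise, as $n=k(m+1)$, every $S_i$ has exactly $m+1$ nodes.
Since $n-kt=m$, the attacker can spare any $t$ nodes of each $S_i$ and remove
all the others. Exactly $P$ pairs then contribute to $W(\pi_{-M})$.

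If some $S_i$ contains two nodes of one column, include both among the spared
nodes. This leaves value at most
\[
a+(P-1)(b+1)=bP+(P-1)-(b-a)<bP .
\]
If not, every $S_i$ has one node from each of the $m+1$ columns, so it is a
row. By Observation~\ref{obs:row}, the attacker can spare $t$ conflict-free
nodes in each $S_i$, which leaves value $bP$. In both cases $\pi$ is defeated.

\smallskip\noindent(yes$\Leftarrow$yes)
Suppose that every $k$-partition can be defeated, and let $\tau$ be any
assignment of $X$. Give one node of each column to each of $S_1,\dots,S_k$, in
such a way that $S_1$ is a copy of $R_\tau$. Let $M$ defeat this partition
$\pi$, and put $t_i=|S_i\setminus M|$. Then $t_i\ge1$ for all $i$, and
$\sum_i t_i\ge n-m=kt$. No pair of weight $a$ lies inside a node-subset. Hence,
if $c$ counts the conflicting pairs inside the sets $S_i\setminus M$,
\[
bP\ \ge\ W(\pi_{-M})\ =\ b\sum_{i=1}^k\binom{t_i}{2}+c .
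\]
On the other hand,
\[
\sum_{i=1}^k\binom{t_i}{2}
= P+\Bigl(t-\frac12\Bigr)\Bigl(\sum_{i=1}^k t_i-kt\Bigr)
   +\frac12\sum_{i=1}^k(t_i-t)^2 ,
\]
and the last two terms are non-negative. As $b\ge1$, it follows that $c=0$ and
that $t_i=t$ for all $i$. Thus $S_1\setminus M$ is a conflict-free subset of
$R_\tau$ of size $t$. By Observation~\ref{obs:row}, $\tau$ extends to a
satisfying assignment.
\end{proof}

\section{Related Work}

The $\Sigma_2^P$-completeness of \MMP\ is due to Ismaili \cite{Ismaili}, and is
also reported in joint work with Hazon, Watanabe, Yokoo and Kraus \cite{IHWYK}.
We know of no other proof. For $k=2$ with signed weights, \cite{Ismaili} starts
from \textsc{MaxMinVertexCover}, and relies on both its $\Pi_2^P$-completeness
and a property of the instances built by Ko and Lin \cite{KoLin}. For $k=3$
with non-negative weights, it starts from a normal form of \QSAT. That
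reduction uses several kinds of four-node clause gadgets, an auxiliary clique
and two special nodes, and needs an extremal argument to force node-subsets of
sizes $3m$, $m+1$ and $m+1$.

We borrow three ideas from \cite{Ismaili}: three weight levels, the lowest of
which keeps nodes apart; the convexity argument that balances an attack; and
the use of the lower bound $m+1$ on the size of a node-subset. The conflicts of
Observation~\ref{obs:row} come from Karp's reduction to \textsc{Clique}
\cite{Karp}, with variable nodes added as in the reduction to
\textsc{VertexCover} in \cite{GJ}. Letting a first player select nodes of such
a graph is a standard way to climb the polynomial hierarchy; see
\cite{KoLin,GLW,GW}.

What we add is the choice $n=k(m+1)$, with a whole copy of the formula in every
node-subset. It makes the normal form, the four-node gadgets, the auxiliary
nodes and the extremal argument unnecessary. It also makes the sign of the
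lowest weight irrelevant, since the attacker simply spares a light link. This
is why one reduction gives both theorems, together with the case $k=2$,
$w\ge0$, which \cite{Ismaili} does not treat. For comparison, with $m=0$ and
$w\ge 0$ the problem is minimum $k$-cut, which is solvable in polynomial time
for every fixed $k$ \cite{GH}.

\end{document}
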